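# How Far to Expand: The Optimal Value of Bayesian Optimization for Every Isotropic Kernel, Budget and Convex Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

When the search space of Bayesian optimization is unknown, one must decide how much space a given budget can exploit. We answer this question for Gaussian process priors in dimension at least two. For every isotropic kernel vanishing at infinity, every budget and every convex search space, bounded or not, we determine the largest expected function value attainable from noisy evaluations. The formula is explicit in the spectrum of the kernel and is tight up to constants that depend only on the dimension and the noise level. It is attained by an algorithm that expands once and then contracts.

The formula yields two-sided bounds on the cost of $\epsilon$-accuracy relative to an unknown region of radius $\rho$. Inside a search space of polynomial size, this costs at least a power of $\rho$ for every kernel. With unrestricted expansion there is a phase transition, beyond which the cost is polylogarithmic. We also show that no kernel-independent expansion schedule is order-optimal.

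## 1 Introduction

Space is only useful if the budget can exploit it. Bayesian optimization normally runs inside a box supplied by the user, who may have little idea of where good values lie. A larger box contains better points but spreads the evaluations more thinly. Every method for unknown search spaces has to settle this trade-off.

Existing methods settle it by a rule. Shahriari et al. [12] regularize the acquisition function or double the volume at regular intervals. Ha et al. [5] expand by a minimal amount whenever the current region has been solved to accuracy $\epsilon$. They give a finite-time $\epsilon$-accuracy guarantee without a rate. Tran-The et al. [15] expand polynomially and obtain sub-linear regret. These works leave open what the best strategy can achieve and how much space it needs.

In this paper we determine both. Let $V(T,\mathcal S)$ be the best expected value attainable with $T$ evaluations in a convex set $\mathcal S$ of diameter $R\le\infty$. We prove that
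$$1+V(T,\mathcal S)\asymp 1+\Phi(T,R),$$
where $\Phi$ is the value of a deterministic packing problem on the dyadic frequency bands of the kernel. The constants do not depend on the kernel, on $T$ or on $\mathcal S$. The Dudley–Fernique theorem [3, 4] gives the order of the largest value that a stationary field *takes*. Our theorem gives the order of the largest value that can be *found*.

Our contributions are:

- an algorithm that attains $\Phi$ for every isotropic kernel;
- a matching bound for all adaptive strategies, with no logarithmic loss;
- two-sided bounds on the cost of $\epsilon$-accuracy, including an exponential separation between polynomial and unrestricted expansion; and
- a proof that the right expansion rate must depend on the kernel.

Section 2 reviews background and earlier work, and Section 3 states the problem. Section 4 defines $\Phi$ and the algorithm. Section 5 gives the theorems, Section 6 evaluates them on concrete kernels, and Section 7 concludes. All proofs are in the appendix.

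## 2 Background and Related Work

### 2.1 Background

Let $f$ be a centered stationary Gaussian process (GP) on $\mathbb R^d$ with kernel $k(x-x')$. An evaluation at $x_t$ returns $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. After $T$ evaluations the posterior mean is
$$\mu(x)=\sum_{t\le T}z_t\,k(x-x_t),\qquad \mathbf z=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y,$$
where $\mathbf K=[k(x_s-x_t)]_{s,t}$. By Bochner's theorem, $k(x)=\int e^{i\omega\cdot x}\nu(d\omega)$ for a spectral measure $\nu$.

### 2.2 Related Work

Methods for unknown search spaces were discussed above. Classical regret analyses [11, 13] fix a compact domain and let $T$ grow.

The closest work on large domains is by Wüthrich, Schölkopf and Krause [16]. On $N$ points without noise, they guarantee a fraction of about $\sqrt{\log T/\log N}$ of the expected maximum for every covariance. They show that this is tight for independent values, and leave open what particular covariances allow. Hajek [6] found the cost of locating the maximum of a long Gaussian autoregressive sequence. We know of no earlier bounds that match kernel by kernel, uniformly in the budget and the domain size.

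Our algorithm borrows the idea of greedy descent through blocks of scales from Addario-Berry and Maillard [1], who work on a tree whose internal values can be queried. Our converse bounds a sequential Shtarkov sum [9]; see [8] for entropy bounds on such sums. Controlling a likelihood ratio field through increments of its roots goes back to Ibragimov and Has'minskii [7]. We use that idea in a recursion over both time and scale.

## 3 Problem Setup

A strategy chooses $x_1,\dots,x_T$ adaptively, possibly at random, and then outputs a point $\hat x$. Define
$$V(T,\mathcal S)=\sup\ \mathbb E f(\hat x),$$
where the supremum is over strategies whose evaluations and output lie in $\mathcal S$.

If $k$ vanishes at infinity, then $\sup_{\mathbb R^d}f=\infty$ almost surely (see Eq. (11)). A sample of the prior therefore has no global maximizer. We read the accuracy condition of [5] as a comparison with a fixed but unknown region $\mathcal S_*$:
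$$\Pr\Big\{f(\hat x)\ge\max_{\mathcal S_*}f-\epsilon\Big\}\ge1-\delta. \tag{1}$$
Let $N(\rho)$ be the least budget with which a single strategy on $\mathbb R^d$ satisfies (1) for every ball $\mathcal S_*$ of radius $\rho$. The output need not lie in $\mathcal S_*$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $\sigma$, and $\asymp$ hides such constants.

## 4 Proposed Approach

**Assumption 4.1.** The prior mean is zero, $f$ has continuous paths, and $\sigma>0$.

**Assumption 4.2.** We have $d\ge2$, $k$ is rotation invariant, $k(0)=1$, and $k(x)\to0$ as $|x|\to\infty$.

**Assumption 4.3.** The kernel and the noise level are known.

The kernel need not be monotone or positive, and no rate of decay is assumed. One-dimensional problems are covered whenever the kernel extends isotropically to the plane, since a segment is convex.

**Defining $\Phi(T,R)$.** For $j\in\mathbb Z$, the mass of *octave* $j$ is
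$$a_j=\nu\{2^{-j-1}<|\omega|\le2^{-j}\}.$$
This is the variance at length scale $2^j$. Write $a(A)=\sum_{j\in A}a_j$. Since $k$ vanishes at infinity, $\nu$ has no atom at zero, and $a(\mathbb Z)=1$.

A *block* is a pair $(J,h)$, where $J$ is a finite interval of integers with $a(J)>0$ and $h\ge1$ is an integer. Its *span* is $[\min J,\ \max J+h]$. Its *gain* is $\sqrt{h\,a(J)}$ and its *cost* is $2^h/a(J)$.

A *plan* is a finite set of blocks with disjoint spans. It is *$(T,R)$-feasible* if its total cost is at most $T$ and all its spans lie in $(-\infty,\log_2R]$. Set
$$\Phi(T,R)=\sup\Big\{\sum_i\sqrt{h_i\,a(J_i)}\ :\ \{(J_i,h_i)\}_i\text{ is a }(T,R)\text{-feasible plan}\Big\}. \tag{2}$$

Informally, a block compares $2^h$ regions whose averages differ by about $\sqrt{a(J)}$. Each average takes about $1/a(J)$ evaluations to estimate, and the regions need $h$ further octaves of room.

### 4.1 Proposed Expansion Strategy

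The algorithm works on a line. We state it for $\sigma=1$; other noise levels are reduced to this case in Appendix A.1. For an interval $Q$, let $F(Q)$ be the average of $f$ over $Q$.

**Measuring a cell.** Split $Q$ into $n$ equal parts and take one node in each. For independent uniform nodes, the average of $f$ over the nodes estimates $F(Q)$ with mean squared error at most $1/n$. Some deterministic choice of nodes therefore does as well, and we fix such a choice. The average $Y_Q$ of one evaluation per node then satisfies
$$\operatorname{Var}(Y_Q-F(Q))\le2/n. \tag{3}$$
The algorithm records only these averages, and its posterior means are conditional on them.

**Algorithm 1 (expand, then contract).** The input is a nonempty plan and a sufficiently large integer $L=L(d)$.

1. Order the blocks from coarse to fine and group them by index modulo $4L$. Keep the group with the largest gain, and call it $(J_1,h_1),\dots,(J_n,h_n)$.
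2. Expand to $I_0=[0,w_0]$, where $w_0=2^{\max J_1+h_1+3L}$.
3. For $i=1,\dots,n$:
   - Cut $I_{i-1}$ into cells of length $w_i=2^{\min J_i-L}$.
   - Partition the cells into *combs*, each consisting of $m_i=2^{h_i+2}$ cells at spacing $w_{i-1}/m_i$.
   - Select the comb on which the average posterior mean of $F$ is largest.
   - Measure each of its cells with $n_i=\lceil L/a(J_i)\rceil$ nodes.
   - Let $I_i$ be the cell of this comb with the largest updated posterior mean of $F$.
4. Output a uniform point of $I_n$.

## 5 Theoretical Analysis

We first show that the algorithm collects the gain of its plan.

**Proposition 5.1.** *Given a $(T,R)$-feasible plan of gain $G$, Algorithm 1 uses at most $CT$ evaluations on a segment of length at most $CR$, and $\mathbb Ef(\hat x)\ge cG$.*

We then show that no strategy does better. Write $\|X\|_2=(\mathbb EX^2)^{1/2}$ and $X_+=\max(X,0)$.

**Proposition 5.2.** *Suppose a strategy makes $T\ge1$ evaluations anywhere in $\mathbb R^d$, and its output lies in a fixed set of diameter at most $R\in(0,\infty]$. Then $\|f(\hat x)_+\|_2\le C(1+\Phi(T,R))$.*

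Together these give the main result.

**Theorem 5.1.** *Under Assumptions 4.1–4.3, for every $T\ge1$ and every convex $\mathcal S\subseteq\mathbb R^d$ of diameter $R\in(0,\infty]$,*
$$c\,(1+\Phi(T,R))\le1+V(T,\mathcal S)\le C\,(1+\Phi(T,R)).$$
*The constants depend only on $d$ and $\sigma$.*

Inverting $\Phi$ gives the cost of $\epsilon$-accuracy. Let $\tau(u)=\min\{T\in\mathbb N:\Phi(T,\infty)\ge u\}$.

**Theorem 5.2.** *Fix $k$, $\epsilon>0$, $\delta\in(0,1)$ and $b\ge1$. The following hold for all sufficiently large $\rho$, with constants depending only on $d$, $\sigma$ and $\delta$.*

1. *We have $\tau(c\sqrt{\log\rho})\le N(\rho)\le C\,\tau(C\sqrt{\log\rho})$. The upper bound is attained by an anytime strategy that does not know $\rho$ or $\epsilon$.*
2. *If the output is confined to a fixed set of diameter at most $\rho^b$, then satisfying (1) for even one ball of radius $\rho$ takes at least $\rho^c$ evaluations.*

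Finally, the expansion rate cannot be fixed in advance of the kernel.

**Theorem 5.3.** *For every schedule $R:\mathbb N\to(0,\infty)$, there is a kernel satisfying our assumptions, with smooth paths, for which the following holds for infinitely many $T$. Every $\mathcal S$ of diameter at most $R(T)$ has $V(T,\mathcal S)\le C\log T$, whereas $V(T,\mathbb R^d)\ge cT^{1/5}$.*

**Discussion.** Up to constants, a convex search space matters only through its diameter. Theorem 5.2(2) shows that solving a large ball from the inside is polynomially expensive for every kernel. That is the task that triggers an expansion in [5]. The same bound applies to the polynomial expansion of [15], and Theorem 5.3 also covers volume doubling [12]. Algorithm 1 avoids this cost because it never solves its search space.

## 6 Evaluation on Kernel Families

We evaluate $\Phi$ analytically for the standard kernels and for the smooth family
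$$k_\gamma(x)=\big(1+\log(1+|x|^2)\big)^{-\gamma},\qquad\gamma>0.$$
Each $k_\gamma$ is a mixture of Squared Exponential kernels with a heavy-tailed distribution of log length scales. It describes an objective that varies over many orders of magnitude of its input.

**Proposition 6.1.** *Let $\mathcal S$ be convex with diameter $R\ge T\ge2$. Constants here may also depend on the kernel.*

1. *For Squared Exponential, Matérn and Rational Quadratic kernels, $1+V(T,\mathcal S)\asymp\sqrt{\log T}$.*
2. *For $k_\gamma$, with $M=\min\{T^{1/(2+\gamma)},\log_2R\}$,*
$$1+V(T,\mathcal S)\asymp\sqrt{\log T}+\sum_{1\le j\le M}j^{-(1+\gamma)/2}.$$

Combining this with Theorems 5.1 and 5.2 gives the following table.

| Kernel | Order of $V(T,\mathbb R^d)$ | Diameter needed to reach this order | $N(\rho)$ |
|---|---|---|---|
| Standard kernels; $k_\gamma$ with $\gamma>1$ | $\sqrt{\log T}$ | $R=T$ suffices | $\rho^{\Theta(1)}$ |
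| $k_1$ | $\log T$ | $\log R=T^{\Theta(1)}$ | $\exp\Theta(\sqrt{\log\rho})$ |
| $k_\gamma$ with $\gamma<1$ | $T^{(1-\gamma)/(4+2\gamma)}$ | $\log R\asymp T^{1/(2+\gamma)}$ | $\Theta\big((\log\rho)^{(2+\gamma)/(1-\gamma)}\big)$ |

For example, under $k_{1/2}$, order $(\log\rho)^5$ evaluations are necessary and sufficient to match the maximum over an unknown ball of radius $\rho$. Every polynomial expansion schedule needs a power of $\rho$.

## 7 Conclusion

One spectral formula describes, up to constants, what a budget can achieve in a convex search space under an isotropic prior. It shows how far to expand and when far expansion gives an exponential saving.

The result concerns the order of the attainable value, so it does not give vanishing regret rates on a fixed domain. We have not determined the dependence on the dimension, and we do not treat noise-free evaluations or unknown kernels.

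## Appendix A: Proofs of the Propositions and Theorems

### A.1 Background

**Gaussian facts.** The posterior after adaptively chosen linear observations is the Gaussian posterior for the realized design, treated as fixed. We also use three standard inequalities for centered Gaussian processes [2].

- *Sudakov.* If $m$ variables have pairwise $L^2$ distances at least $s$, their expected maximum is at least $cs\sqrt{\log m}$.
- *Dudley.* The expected supremum is at most $C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the $L^2$ covering number.
- *Borell–TIS.* An almost surely finite supremum has finite mean. It deviates from that mean by more than $u$ with probability at most $2e^{-u^2/(2v)}$, where $v$ is the largest variance.

**Octave kernels.** Let $k_j$ be the Fourier transform of $\nu$ restricted to octave $j$, and let $k_A=\sum_{j\in A}k_j$. The Fourier transform of the uniform measure on the unit sphere is $O((1+|x|)^{-(d-1)/2})$, and so is its gradient [14, Ch. VIII]. Since $\nu$ is a mixture of uniform measures on spheres and $d\ge2$,
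$$|k_j(x)|+2^j|\nabla k_j(x)|\le Ca_j(1+2^{-j}|x|)^{-1/2}. \tag{4}$$

**Plans.** Every block of a $(T,R)$-feasible plan has $h\le\log_2T$. By Hölder's inequality and $h^2\le2^{h+1}$, any subfamily of its blocks with total mass $m$ satisfies
$$\sum\sqrt{h\,a(J)}=\sum a(J)^{3/4}\big(h^2/a(J)\big)^{1/4}\le m^{3/4}(2T)^{1/4}. \tag{5}$$
In particular, $\Phi$ is finite.

**Lemma A.1.** *If $K=2^\kappa$ with $\kappa\in\mathbb N$, then $\Phi(KT,KR)\le C_K(1+\Phi(T,R))$ for all $T,R>0$.*

*Proof.* Take a $(KT,KR)$-feasible plan. At most $K$ of its blocks cost more than $T$, and at most $\kappa$ have a span reaching above $\log_2R$. Each such block has gain at most $\Phi(T,R)+\sqrt\kappa$, because either $h\le\kappa$ or $(J,h-\kappa)$ is $(T,R)$-feasible. The remaining blocks can be packed greedily into at most $2K+1$ plans, each $(T,R)$-feasible. ∎

**Noise level.** Averaging repeated evaluations and adding artificial noise lets the levels $\sigma$ and $1$ simulate each other, at a constant factor in the budget. By Lemma A.1, we may take $\sigma=1$ from now on.

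### A.2 Proof of Proposition 5.1

The retained blocks have gain at least $G/(4L)$. They satisfy $\min J_{i-1}\ge\max J_i+h_i+4L$, so for every $i\ge1$,
$$w_{i-1}\ge2^{\max J_i+h_i+3L},\qquad w_{i-1}/m_i\ge2^{\max J_i+L}. \tag{6}$$
All lengths are powers of two, so the combs are well defined. The algorithm uses $\sum m_in_i\le8LT$ evaluations, and $w_0\le8^LR$.

Fix a stage $i$. Write $J=J_i$, $a=a(J)$ and $w=w_{i-1}$, and let $\mathcal G$ be the record of the earlier stages. We first show that this record leaves the present comparison uncertain.

**Lemma A.2.** *There are constants $c_0,L_0$, depending only on $d$, such that the following holds for $L\ge L_0$. If $Q\ne Q'$ belong to the selected comb and $Q$ lies in the middle half of $I_{i-1}$, then*
$$\operatorname{Var}(F(Q)-F(Q')\mid\mathcal G)\ge c_0a.$$

*Proof.* Treat the design as fixed, and translate by a multiple of $w$ so that $I_{i-1}=[0,w]$. No constant in this proof depends on $L$.

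Fix a real odd Schwartz function $\Psi$ with $\Psi'(0)=1$ and Fourier support in $[-1/8,1/8]$. Let $u_0$ be the midpoint of $Q$, and define
$$g_j(u)=\frac{d}{du}\Big[\sin(\pi u/w)\,2^j\,\Psi\big(2^{-j}(u-u_0)\big)\Big],\qquad g=\sum_{j\in J}a_jg_j.$$
For $j\in J$ we have $g_j(u_0)=\sin(\pi u_0/w)\ge2^{-1/2}$ and
$$|g_j(u)|+2^j|g_j'(u)|\le C(1+2^{-j}|u-u_0|)^{-2}.$$
We need three properties of $g$.

*(a) It separates the cells.* On $Q$ we have $g_j\ge2^{-1/2}-C2^{-L}$. On $Q'$ we have $|g_j|\le C4^{-L}$, by (6). For large $L$, the average of $g$ over $Q$ thus exceeds its average over $Q'$ by at least $a/2$.

*(b) It has small norm.* The uniform measure on a sphere of radius $s$ projects to a density on the line that is at least $c/s$ on $[-s/2,s/2]$. So the spectral measure of $k_j$ restricted to the line dominates $ca_j2^j$ times Lebesgue measure on $[-2^{-j-2},2^{-j-2}]$.

By (6), this interval contains the Fourier support of $g_j$ when $L\ge2$. Also $\|g_j\|_{L^2}^2\le C2^j$. Hence $a_jg_j$ has squared norm at most $Ca_j$ in the reproducing kernel Hilbert space of $k_j$ on the line. Summing over $j$, the squared norm of $g$ for $k$ is at most $Ca$. There is therefore a variable $U$ in the Gaussian span of $f$ with
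$$\operatorname{Cov}(U,f(u))=g(u),\qquad\operatorname{Var}U\le Ca.$$

*(c) Earlier measurements barely see it.* A cell $P$ measured at a stage $l<i$ has endpoints in $w\mathbb Z$, so $\int_Pg=0$. The average $\bar g_P$ of $g$ over the nodes of $P$ thus satisfies $|\bar g_P|\le n_l^{-1}\int_P|g'|$. The cells of one stage are disjoint, $\int|g'|\le Ca$, and $\sum_l1/n_l\le1$. Writing $n_P$ for the number of nodes of $P$, we obtain
$$\sum_Pn_P\,\bar g_P^{\,2}\le Ca^2\le Ca.$$

Now let $\bar\xi_P$ be the noise in $Y_P$, which has variance $1/n_P$. Put $U'=U-\sum_Pn_P\bar g_P\bar\xi_P$. Then $U'$ is uncorrelated with every earlier $Y_P$, and $\operatorname{Var}U'\le Ca$. By (a), $\operatorname{Cov}(U',F(Q)-F(Q'))\ge a/2$. By Cauchy–Schwarz, the conditional variance is at least $(a/2)^2/(Ca)$. ∎

Let $\mathcal G'$ be the record including stage $i$. For $Q$ in the selected comb, write
$$\mathbb E[F(Q)\mid\mathcal G']-\mathbb E[F(I_{i-1})\mid\mathcal G]=b_Q+W_Q,$$
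where $b_Q$ is $\mathcal G$-measurable and $(W_Q)$ is centered Gaussian given $\mathcal G$. The combs partition $I_{i-1}$, so the $b_Q$ of the selected comb have nonnegative average.

By (3), $\operatorname{Var}(F(Q)\mid\mathcal G')\le2a/L$. Take $L\ge16/c_0$. For distinct cells in the middle half, the law of total variance gives
$$\operatorname{Var}(W_Q-W_{Q'}\mid\mathcal G)\ge c_0a-8a/L\ge c_0a/2.$$

Let $b=\max_Qb_Q\ge0$. At most a quarter of the cells have $b_Q<-3b$. So at least $m_i/4=2^{h_i}$ cells in the middle half have $b_Q\ge-3b$. Sudakov's inequality gives
$$\mathbb E\big[\max_Q(b_Q+W_Q)\mid\mathcal G\big]\ge\max\big\{b,\ c\sqrt{h_ia}-3b\big\}\ge\tfrac c4\sqrt{h_ia}.$$
Thus $\mathbb EF(I_i)-\mathbb EF(I_{i-1})\ge c\sqrt{h_ia(J_i)}$. Sum over $i$, using $\mathbb EF(I_0)=0$ and $\mathbb Ef(\hat x)=\mathbb EF(I_n)$. ∎

### A.3 Proof of Proposition 5.2

Fix a strategy. Let $\mathcal F_t$ be generated by $f$, the internal randomness and $\xi_1,\dots,\xi_t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable, and $\xi_{t+1}$ is independent of $\mathcal F_t$. For a function $\varphi$ on $\mathbb R^d$, put
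$$\Lambda_t(\varphi)=\exp\sum_{s\le t}\big(\varphi(x_s)\xi_s-\tfrac12\varphi(x_s)^2\big).$$

The first lemma bounds the supremum of these likelihood ratios over a tree, which may branch infinitely.

**Lemma A.3.** *Let $p\ge2$. Let $\mathcal V_0,\dots,\mathcal V_n$ be countable indexed families of functions, with every member of $\mathcal V_0$ equal to zero. Suppose each $\varphi\in\mathcal V_l$, $l\ge1$, has a parent $\varphi^-\in\mathcal V_{l-1}$, and*
$$\sup_x\sum_{\varphi\in\mathcal V_l}|\varphi(x)-\varphi^-(x)|^p\le b_l^p.$$
*Then for every $\alpha\in(0,1]$,*
$$\log\mathbb E\sup_{\varphi\in\mathcal V_n}\Lambda_T(\varphi)\le C_p\Big(\alpha^2T+\sum_{l=1}^n\log(1+b_l/\alpha)\Big).$$

*Proof.* Constants here depend only on $p$. Fix $\varphi$ and $t$, and set
$$B=\Lambda_t(\varphi^-)^{1/p},\qquad D_t=\Lambda_t(\varphi^-)^{1/p}-\Lambda_t(\varphi)^{1/p},\qquad e=(\varphi^--\varphi)(x_{t+1}).$$
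Factor $\Lambda_{t+1}(\varphi)/\Lambda_t(\varphi)$ out of $|D_{t+1}|^p$ and use it to shift the mean of $\xi_{t+1}$. This gives
$$\mathbb E[|D_{t+1}|^p\mid\mathcal F_t]=\mathbb E_Z|D_t+BX|^p,\qquad X=\exp\big((eZ-e^2/2)/p\big)-1,$$
where $Z$ is standard normal.

Direct calculation gives $|\mathbb EX|\le e^2$. We also have $\|X\|_p\le C|e|$. For $|e|\le1$ this follows from the mean value theorem, and for $|e|>1$ it follows from $\|1+X\|_p=1$. Taylor's formula for $|\cdot|^p$ now yields
$$\mathbb E_Z|D_t+BX|^p\le|D_t|^p+C\big(|D_t|^{p-1}Be^2+|D_t|^{p-2}B^2e^2+B^p|e|^p\big).$$
By Young's inequality and $\alpha\le1$, the right side is at most
$$(1+\alpha^2)|D_t|^p+C\alpha^2B^p\big(|e/\alpha|^p+|e/\alpha|^{2p}\big).$$

Define
$$s_l(t)=\mathbb E\sup_{\mathcal V_l}\Lambda_t,\qquad d_l(t)=\mathbb E\sum_{\mathcal V_l}|D_t|^p,\qquad\beta_l=b_l/\alpha+(b_l/\alpha)^2.$$
Summing the last bound over $\varphi\in\mathcal V_l$ gives
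$$d_l(t+1)\le(1+\alpha^2)\,d_l(t)+C\alpha^2\beta_l^p\,s_{l-1}(t),\qquad d_l(0)=0.$$

Suppose that $s_{l-1}(t)\le M^p(1+2\alpha^2)^t$ for all $t\le T$. Induction on $t$ gives $d_l(t)\le C\beta_l^pM^p(1+2\alpha^2)^t$. By Minkowski's inequality,
$$s_l(t)^{1/p}\le s_{l-1}(t)^{1/p}+d_l(t)^{1/p}\le M(1+C\beta_l)(1+2\alpha^2)^{t/p}.$$
Since $s_0\equiv1$, induction on $l$ gives $s_n(T)\le(1+2\alpha^2)^T\prod_l(1+C\beta_l)^p$. Finally, $\log(1+C\beta_l)\le C'\log(1+b_l/\alpha)$. ∎

The second lemma bounds the contribution of a set of octaves. For $A\subseteq\mathbb Z$ and a threshold $\Delta>0$, define
$$\mu_A(x)=\sum_tz_tk_A(x-x_t),\qquad\tilde a_j=\sum_{i\in A,\ i\ge j}2^{-(i-j)/2}a_i,\qquad H(A)=\sum_{j\in\mathbb Z}\min\{1,\tilde a_j/\Delta\}.$$
The function $H$ is monotone and subadditive, and $H(A)\le4a(A)/\Delta$.

**Lemma A.4.** *If $0<\lambda\le1/\Delta$, then*
$$\|\mu_A(\hat x)_+\|_2\le C\Big(\lambda a(A)+\lambda\Delta^2T+\frac{H(A)+1}{\lambda}\Big).$$

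*Proof.* By Markov's inequality and integration of the tail, it suffices to prove
$$\log\mathbb Ee^{\lambda\mu_A(\hat x)}\le\tfrac12\lambda^2a(A)+C\big(\lambda^2\Delta^2T+H(A)\big). \tag{7}$$
By Fatou's lemma, we may assume that $A$ is finite and nonempty.

*Reduction to likelihood ratios.* Condition on the data and the internal randomness. The noise vector then has law $\mathcal N(\mathbf z,\mathbf I-(\mathbf K+\mathbf I)^{-1})$. With $v_t=\lambda k_A(x_t-\hat x)$, the conditional expectation of $\Lambda_T(\lambda k_A(\cdot-\hat x))$ is therefore
$$\exp\big(\lambda\mu_A(\hat x)-\tfrac12\mathbf v^\top(\mathbf K+\mathbf I)^{-1}\mathbf v\big).$$
The quadratic form is at most $\lambda^2a(A)$, because $\mathbf K$ dominates the Gram matrix of $k_A$ and posterior variances under $k_A$ are nonnegative. Hence
$$\mathbb Ee^{\lambda\mu_A(\hat x)}\le e^{\lambda^2a(A)/2}\ \mathbb E\sup_{\zeta\in\mathbb R^d}\Lambda_T(\lambda k_A(\cdot-\zeta)). \tag{8}$$

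*The tree.* Take $p=4d$ and $\alpha=\lambda\Delta$. At level $j$, use the functions
$$\varphi_{j,\zeta}=\lambda\sum_{i\in A,\ i\ge j}k_i(\cdot-\zeta),\qquad\zeta\in2^j\mathbb Z^d.$$
They vanish at level $\max A+1$. The parent of $\varphi_{j,\zeta}$ is $\varphi_{j+1,\zeta'}$, where $\zeta'$ is obtained by rounding each coordinate of $\zeta$ down to $2^{j+1}\mathbb Z$.

By (4), octave $i\ge j$ contributes at most $C\lambda a_i2^{j-i}(1+2^{-i}|x-\zeta|)^{-1/2}$ to the difference between child and parent. Moreover,
$$\sum_{\zeta\in2^j\mathbb Z^d}(1+2^{-i}|x-\zeta|)^{-2d}\le C2^{d(i-j)}.$$
So the differences at level $j$ have $\ell^p$ norm at most $C\lambda\tilde a_j$, uniformly in $x$.

*Merging levels.* A level with $\tilde a_j\le\Delta$ contributes at most $C\tilde a_j/\Delta$ to the sum in Lemma A.3. The other levels are finite in number. Merge each maximal run $[j,j+n-1]$ of them into one layer, which joins level $j$ directly to level $j+n$.

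Since $\tilde a_{j-1}\le\Delta$ and $\tilde a_l\le\sqrt2\,\tilde a_{l-1}$, we have $\tilde a_l\le2^{(l-j+1)/2}\Delta$ along the run. A lattice point at level $l$ has $2^{d(l-j)}$ descendants at level $j$. The merged differences therefore have $\ell^p$ norm at most
$$C\lambda\sum_{l=j}^{j+n-1}2^{(l-j)/4}\tilde a_l\le C\alpha2^n.$$
The run thus contributes at most $Cn$.

For all sufficiently negative $j$, Lemma A.3 now gives
$$\log\mathbb E\sup_{\zeta\in2^j\mathbb Z^d}\Lambda_T(\lambda k_A(\cdot-\zeta))\le C(\alpha^2T+H(A)).$$
Let $j\to-\infty$, using continuity in $\zeta$ and monotone convergence. Together with (8), this proves (7). ∎

We now partition the octaves so that the resulting bounds add up to the gains of a few feasible plans.

**Step 1: the threshold.** Write $\Phi=\Phi(T,R)$, and define $\Delta$ by
$$T\Delta^{3/2}=8(1+\Phi).$$
Since $\|f(\hat x)-\mu(\hat x)\|_2\le1$, it is enough to bound $\|\mu(\hat x)_+\|_2$. If $\Delta>1$, then $T<8(1+\Phi)$, and Lemma A.4 with $A=\mathbb Z$, $\lambda=1$ and threshold $1$ finishes the proof. So assume $\Delta\le1$.

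Let $\bar h(m)=\lfloor\log_2(2m/\Delta)\rfloor$. Call a plan *regular* if its spans lie in $(-\infty,\log_2R]$ and each block has $h\le\bar h(a(J))$. We claim that
$$\text{every regular plan has gain at most }\Phi. \tag{9}$$
Each of its blocks costs at most $2/\Delta$ and gains at least $\sqrt\Delta$. Since $T\Delta\ge8$, any $\lfloor T\Delta/2\rfloor$ of them would form a feasible plan of gain at least $T\Delta^{3/2}/4>\Phi$. So the plan has fewer blocks than that, and it is itself feasible. This proves (9).

**Step 2: zones.** If $R=\infty$, there is one zone, $\mathbb Z$, which we call unsaturated. Otherwise let $r=\lfloor\log_2R\rfloor$, and divide the octaves below $r$ into the zones
$$Z_q=\{j:2^q\le r-j<2^{q+1}\},\qquad q\ge0.$$
Call $Z_q$ *saturated* if $\bar h(a(Z_q))\ge2^q$. Such a zone has mass at least $\Delta$, so there are finitely many. For later use, put $Z_{-1}=\{r\}$.

**Step 3: clusters.** In each unsaturated zone, run the following Vitali-type selection. Let $W$ be the set of remaining octaves, initially the whole zone. Call an integer interval $J\subseteq W$ *admissible* if $1\le|J|\le\bar h(a(J))$. There are finitely many such intervals, since they have bounded length and mass at least $\Delta$.

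Choose an admissible $J$ of largest mass $m$, and set $h=\bar h(m)$. Remove from $W$ the *cluster*
$$G=W\cap[\min J-h,\ \max J+h].$$
Repeat until no admissible interval remains. At most $1/\Delta$ clusters are removed in total. Within a zone, the successive values of $m$ and $h$ do not increase. The selection has three properties.

*(a) The blocks $(J,h)$ from one zone have disjoint spans.* A later interval avoids $[\min J-h,\max J+h]$, and its own value of $h$ is no larger.

*(b) We have $a(G)\le3m$.* Each earlier removal cleared an interval of more than $h$ integers. So $W$ meets each of the two margins of length $h$ in an interval. If that interval had mass above $m$, it would be admissible, contradicting the choice of $J$.

*(c) We have $H(G)\le Ch$.* The cluster lies in an interval of at most $3h$ integers, and $a(G)\le3m<3\Delta2^h$. Hence $H(G)\le3h+\sum_{n\ge1}\min\{1,3\cdot2^{h-n/2}\}\le Ch$.

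Index all clusters by $i$. Then
$$\sum_i\sqrt{h_im_i}+\sum_{Z_q\text{ saturated}}\sqrt{2^qa(Z_q)}\le2\sqrt2\,\Phi. \tag{10}$$
For $R=\infty$ this follows from (a) and (9). For finite $R$, use the blocks $(J_i,\lceil h_i/2\rceil)$ in unsaturated zones and the block $(Z_q,|Z_{q-1}|)$ in each saturated zone. In an unsaturated $Z_q$ we have $h_i<2^q$. So every block from $Z_q$ has its span inside $Z_q\cup Z_{q-1}$. The even zones and the odd zones therefore give two regular plans, and (9) yields (10).

**Step 4: the contribution of the clusters.** We have $m_i/\Delta\ge2^{h_i-1}\ge h_i$. So there is $\lambda_i\in\{2^{-u}\Delta^{-1/2}:u=0,1,\dots\}$ with
$$\lambda_i\le\sqrt{h_i/m_i}<2\lambda_i.$$
For each value $\lambda$ that occurs, apply Lemma A.4 to the union of the clusters with $\lambda_i=\lambda$. By (b), (c) and the subadditivity of $H$, the resulting bounds sum to at most
$$C\sum_i\Big(\lambda_im_i+\frac{h_i}{\lambda_i}\Big)+C\Delta^2T\sum_{u\ge0}2^{-u}\Delta^{-1/2}\le C\sum_i\sqrt{h_im_i}+CT\Delta^{3/2}\le C(1+\Phi).$$

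**Step 5: the leftover octaves.** Let $A_0$ consist of the octaves never removed from the unsaturated zones. Each has $a_j<\Delta$, since otherwise $\{j\}$ would be admissible.

Take a finite subset of $A_0$ that carries at least half of its mass. Scan it upward, closing an interval each time the accumulated mass reaches $\Delta$. This gives $n$ disjoint intervals, each holding mass in $[\Delta,2\Delta)$ from the subset, and a remainder below $\Delta$.

The odd-numbered intervals, with $h=1$, form a regular plan. So $n\sqrt\Delta\le2\Phi$ by (9), and $a(A_0)\le8\sqrt\Delta\,\Phi+2\Delta$. Lemma A.4 with $\lambda=\Delta^{-1/2}$ gives
$$\|\mu_{A_0}(\hat x)_+\|_2\le C\big(a(A_0)/\sqrt\Delta+T\Delta^{3/2}+\sqrt\Delta\big)\le C(1+\Phi).$$

**Step 6: saturated and very coarse octaves.** These occur only for finite $R$, when $\hat x$ lies in a fixed ball $\mathcal B$ of radius $R$. Let $h\ge1$ and $A\subseteq[r-2h,\infty)$.

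Realize $f$ as a smooth GP $f_A$ with kernel $k_A$ plus an independent remainder. Then $\mu_A$ is the posterior mean of $f_A$. The $L^2$ metric of $f_A$ is at most $\sqrt{a(A)}\min\{2,\,2^{2h-r}|x-x'|\}$. The Jensen, Dudley and Borell–TIS inequalities give
$$\|\mu_A(\hat x)\|_2\le\big\|\sup_{\mathcal B}|f_A|\big\|_2\le C\sqrt{h\,a(A)}.$$
Apply this to $A=[r,\infty)$ with $h=1$, and to each saturated $Z_q$ with $h=2^q$. By (10), the total is at most $C(1+\Phi)$.

The finitely many sets in Steps 4–6 partition $\mathbb Z$. Adding their bounds proves the proposition. ∎

### A.4 Proof of Theorem 5.1

The upper bound follows from Proposition 5.2.

For the lower bound, $\mathcal S$ contains a segment of every length below $R$, and the law of $f$ is invariant under rigid motions. Take a sufficiently large constant power of two $K$, and apply Proposition 5.1 to $(T/K,R/K)$-feasible plans. Since also $V\ge0$, this gives $V(T,\mathcal S)\ge c\,\Phi(T/K,R/K)$. Lemma A.1 completes the proof. ∎

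### A.5 Proof of Theorem 5.2

For a ball $\mathcal S_*$ of radius $\rho$, with probability tending to one as $\rho\to\infty$,
$$c\sqrt{\log\rho}\le\max_{\mathcal S_*}f\le C\sqrt{\log\rho}. \tag{11}$$
For the lower bound, apply Sudakov and Borell–TIS to a grid of fixed spacing, chosen so that all correlations are at most $1/2$. For the upper bound, cover $\mathcal S_*$ by $C\rho^d$ unit balls and use Borell–TIS with a union bound. By stationarity, the probability does not depend on the center of $\mathcal S_*$.

**Lower bounds.** Suppose (1) holds, and the output lies in a fixed set of diameter at most $R$. For large $\rho$, (11) gives $f(\hat x)\ge c\sqrt{\log\rho}$ with probability at least $(1-\delta)/2$. Proposition 5.2 then implies
$$\Phi(T,R)\ge c\sqrt{\log\rho}. \tag{12}$$
Taking $R=\infty$ proves the lower bound in part 1.

For part 2, fix an integer $m\ge0$ and split a feasible plan into three groups.

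- Blocks with spans in $(-\infty,m]$ gain at most $\Phi(T,2^m)$. By Theorem 5.1 and the finiteness of $\mathbb E\max f$ on a bounded ball, this is at most a constant $C_{k,m}$ independent of $T$.
- At most one span contains both $m$ and $m+1$. Its block gains at most $\sqrt{\log_2T}$.
- The other blocks gain at most $\sqrt{a((m,\infty))\log_2R}$, by Cauchy–Schwarz.

Put $R=\rho^b$, and choose $m$ so large that the last bound is at most half the right side of (12). For large $\rho$, it follows that $\log T\ge c\log\rho$.

**Upper bound.** Suppose $\Phi=\Phi(T,\infty)\ge1$, and run Algorithm 1 on a plan of gain at least $\Phi/2$. Propositions 5.1 and 5.2 and Lemma A.1 give $\mathbb Ef(\hat x)_+\ge c\Phi$ and $\|f(\hat x)_+\|_2\le C\Phi$. By the Paley–Zygmund inequality, $f(\hat x)\ge c_1\Phi$ with probability at least some constant $c_1>0$.

The failure probability of a run, conditional on $f$, is a bounded functional of $f$. A stationary Gaussian process whose covariance tends to zero is mixing [10]. We can therefore choose $M$ successively distant translations of the run so that all $M$ copies fail with probability at most $(1-c_1/2)^M$. Choose the constant $M$ to make this at most $\delta/4$.

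Evaluate each of the $M$ outputs once, and return the one with the largest observation. With probability at least $1-\delta/2$, its value is at least $c_1\Phi-C$. By (11), this gives (1) for every ball of radius $\rho$, provided $T\ge\tau(C\sqrt{\log\rho})$ and $\rho$ is large.

The procedure uses at most $CT$ evaluations and does not involve $\rho$ or $\epsilon$. Running it for $T=1,2,4,\dots$ and reporting the latest completed output gives the anytime strategy. ∎

### A.6 Proof of Theorem 5.3

We construct the spectrum inductively. At step $n\ge1$, choose an integer $\ell_n$ and set $T_n=2^{n+2}\ell_n^2$. Spread mass $2^{-n}$ evenly over an interval $E_n$ of $2\ell_n$ positive octaves, placed above all earlier intervals and above $\log_2R(T_n)$.

Taking every second octave of $E_n$ with $h=1$ costs exactly $T_n$. Hence
$$\Phi(T_n,\infty)\ge\sqrt{2^{-n-1}\ell_n}.$$
A $(T_n,R(T_n))$-feasible plan can only use mass from the earlier intervals. Hence
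$$\Phi(T_n,R(T_n))\le\sqrt{\log_2T_n}\sum_{j\in E_1\cup\dots\cup E_{n-1}}\sqrt{a_j}.$$
Choose $\ell_n$ so large that the first bound exceeds $T_n^{1/5}$ and the second is below $\log T_n$.

Any rotation invariant $\nu$ with these octave masses has bounded support, so the paths are smooth. Its kernel vanishes at infinity by (4) and dominated convergence. Theorem 5.1 and Proposition 5.2 give the claim. ∎

### A.7 Proof of Proposition 6.1

By Theorem 5.1, it suffices to estimate $1+\Phi$. Fix $j$ with $a_j>0$. Since $R\ge T$, the block $(\{j\},\lfloor\log_2T\rfloor)$ is $(CT,CR)$-feasible. By Lemma A.1, $1+\Phi(T,R)\ge c\sqrt{\log T}$ for every fixed kernel.

**Part 1.** These kernels satisfy $1-k(x)\le C|x|^s$ and $|k(x)|\le C|x|^{-s}$ for some $s\in(0,1]$. For a standard normal vector $Z$,
$$\theta_j:=\int e^{-4^j|\omega|^2}\nu(d\omega)=\mathbb E\,k(2^{j+1/2}Z).$$
On octave $j$ the integrand lies in $[e^{-1},e^{-1/4}]$. So $a_j\le C\min\{\theta_j,1-\theta_j\}\le C2^{-s|j|}$. It follows that
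$$\Phi(T,R)\le\sqrt{\log_2T}\sum_j\sqrt{a_j}\le C\sqrt{\log T}.$$

**Part 2: the spectrum.** Let $X\sim\mathrm{Gamma}(\gamma,1)$ and $Y\mid X\sim\mathrm{Gamma}(X,1)$. Then $k_\gamma(x)=\mathbb Ee^{-Y|x|^2}$, so $\nu$ is the law of $\sqrt{2Y}Z$. For $u\ge1$, the density of $-\log Y$ at $u$ is
$$\frac{e^{-e^{-u}}}{\Gamma(\gamma)}\int_0^\infty\frac{s^{\gamma-1}e^{-s(1+u)}}{\Gamma(s)}\,ds\asymp u^{-1-\gamma}.$$
Here we used that $1/\Gamma(s)\le Cs$ for all $s>0$, and that $1/\Gamma(s)\asymp s$ on $(0,1]$.

Since $\log|Z|$ has exponential tails, $a_j\asymp j^{-1-\gamma}$ for $j\ge1$. Since $\int|\omega|^2d\nu=2d\gamma$, we have $a_j\le C4^j$ for $j\le0$.

**Part 2: the bounds.** The blocks $(\{j\},1)$ with odd $j\in[1,M]$ form a $(CT,2R)$-feasible plan. With Lemma A.1, this gives the remaining term of the lower bound.

For the upper bound, classify the blocks of a feasible plan by $\min J$.

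- *Blocks with $\min J\le0$.* All but at most one have $J\subseteq(-\infty,0]$. They gain at most $\sqrt{\log_2T}\,(1+\sum_{j\le0}\sqrt{a_j})\le C\sqrt{\log T}$.
- *Blocks with $2^u\le\min J<2^{u+1}$, where $1\le2^u\le M$.* Their total mass is at most $C2^{-\gamma u}$. Their spans are disjoint, so $\sum h\le2^u+\log_2T$. By Cauchy–Schwarz, they gain at most $C2^{-\gamma u/2}(2^{u/2}+\sqrt{\log T})$. Summing over $u$ gives the claimed order.
- *Blocks with $\min J>M$.* These exist only if $M=T^{1/(2+\gamma)}$. By (5), they gain at most $CM^{-3\gamma/4}T^{1/4}=CM^{(1-\gamma)/2}$, which is at most $C\sum_{1\le j\le M}j^{-(1+\gamma)/2}$. ∎
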